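# Lipschitz dual solutions for dynamic total variation imaging in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for predictive online primal-dual methods depend on how well the dual variable can be predicted. For isotropic total variation denoising, the dual solution is not unique, and a change of size $\delta$ in the data can leave a given dual solution at distance of order $\sqrt\delta$ from all the new ones. We prove that, for uniformly bounded data on a rectangle or a rectangular two-dimensional torus, a dual solution can nevertheless be selected as an $L^1$-Lipschitz function of the data. This requires no smoothing, strict feasibility, or regularity of the data. The Lipschitz constant is not explicit. For periodic frames with uniformly bounded intensity and total variation, we deduce a tracking bound for the online primal-dual method with translation predictors. Apart from initialisation, discretisation, and noise terms, the bound is linear in the motion-compensated variation of the frames, and this term has the optimal order for the method.

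## 1 Introduction

A camera that stabilises a video, or a scanner that follows a moving patient, has to finish each reconstruction before the next frame arrives. This leaves time for about one iteration of an optimisation method per frame. The model problem is a sequence of total variation denoising problems
$$
\min_x\ \frac12\|x-z_k\|_2^2+\alpha\operatorname{TV}(x),\qquad k=0,1,2,\ldots,\tag{1.1}
$$
on a planar domain. The predictive online primal-dual method of Valkonen [19], as simplified by Dizon, Jauhiainen and Valkonen [9], takes one step of the method of Chambolle and Pock [7] per frame. A *predictor* then carries both the primal and the dual iterate to the next frame.

For the primal variable, prediction is known to be possible. The solution $\hat x(z)$ of (1.1) is an $L^1$-nonexpansive function of the data $z$, so a good prediction of the frame determines a good prediction of the solution. The dual solutions are the vector fields $y$ with
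$$
|y|\le\alpha\quad\text{and}\quad\operatorname{div}y=\hat x(z)-z,\tag{1.2}
$$
and no law of motion is given for them. The analysis in [9] therefore postulates a true temporal coupling of the dual variables, and measures predictors against it. The later extensions [10, 13] are also formulated relative to a given set of primal-dual comparison sequences. In time-varying optimisation, one often regularises the Lagrangian and expresses the error through the drift of its saddle point [5]. These results leave open the question on which dual prediction rests: *if the next frame can be predicted up to a small error, is the same true of its dual solution?*

General perturbation theory gives no answer. Robinson's stability theorem [16] needs strict feasibility, which fails in (1.2) whenever $\hat x(z)$ is nonconstant. In fact, the set of dual solutions does not depend on the data in a Lipschitz manner (Example 3.2). Work on the regularity of the dual field has mainly concerned a single image. Chambolle, Goldman and Novaga [6] study its Lebesgue points. Bartels, Tovey and Wassmer [4] show that there may be no spatially Lipschitz dual solution, and Bartels and Kaltenbach [3] derive discretisation errors from assumed Sobolev regularity. We know of no earlier Lipschitz estimate for exact isotropic dual solutions as functions of the data.

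We answer the question positively in the plane. Specifically, we prove the following.

(a) On a rectangular torus, the system $|y|\le1$, $\operatorname{div}y=f$ has a solution map that is Lipschitz from $L^1$ to $L^1$ on the set of all feasible $f$ with $\|f\|_\infty\le M$. The map commutes with translations (Theorem 2.7).

(b) On such a torus or on a rectangle, dual solutions $\hat y(z)$ of (1.1) can be selected so that
$$
\|\hat y(z)-\hat y(z')\|_1\le C\|z-z'\|_1\qquad\text{whenever }\|z\|_\infty,\|z'\|_\infty\le B,
$$
where $C$ depends only on $\alpha$, $B$, and the domain (Corollary 3.1).

(c) For periodic frames with uniformly bounded intensity and total variation, the method of [9] with translation predictors satisfies a tracking bound that makes no assumption on the evolution of the dual variable (Theorem 3.4).

Section 2 proves (a). The field $y$ is forced to have unit length along a family of closed curves. If these curves acquire a slack $\delta$, a circulation of size $\sqrt\delta$ around them becomes feasible, and a Lipschitz selection must suppress it. We cut the curves by finitely many arcs, and determine the flux through the arcs *one at a time* by auxiliary Dirichlet problems. The maximum principle makes these fluxes Lipschitz in the data. The cuts create a defect, but the defect has a favourable sign, and we absorb it while propagating the fluxes along the curves.

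Several ingredients are borrowed. The duality between flows and cuts is that of Strang [18]. Our saturated set is a version of the Aubry set, and the subsolutions that are strict outside it follow Fathi and Siconolfi [12]. The use of a Sard-type property on that set is known from Fathi, Figalli and Rifford [11], and the circle-valued clock is a cross-section in the sense of Schwartzman [17]. The propagation estimate is a form of Kruzhkov's $L^1$ contraction [14], proved by the uncrossing argument of Aubry–Mather theory [2].

We prove (b) and (c) in Section 3.

### Notation

We write $\mathbb T=\mathbb R^2/\Lambda$ for $\Lambda=l_1\mathbb Z\times l_2\mathbb Z$, and identify functions on $\mathbb T$ with periodic functions. The lift of $A\subset\mathbb T$ to $\mathbb R^2$ is $\tilde A$. Points are denoted by $\xi$, and $R$ is the counterclockwise rotation by $\pi/2$, so that $\operatorname{curl}Ry=\operatorname{div}y$. We write $\operatorname{Per}$ for the perimeter. Paths are Lipschitz, and $|\gamma|$ is the length of $\gamma$. A function $\phi$ on a set $\tilde A$ is *quasi-periodic with slope* $p\in\mathbb R^2$ if $\phi(\xi+m)=\phi(\xi)+p\cdot m$ for all $m\in\Lambda$.

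## 2 A Lipschitz selection of flows

After introducing potentials, we construct the selection near the set where the constraint is saturated (Sections 2.2–2.4). We extend it to the whole torus in Section 2.5.

### 2.1 Assumptions and definitions

Fix $M>0$, and define
$$
\mathcal Y(f):=\{y\in L^\infty(\mathbb T;\mathbb R^2)\mid |y|\le1,\ \operatorname{div}y=f\},
\qquad
\mathcal F_M:=\{f\mid \|f\|_\infty\le M,\ \mathcal Y(f)\ne\emptyset\}.
$$
When comparing $f,f'\in\mathcal F_M$, we write $\delta:=\|f-f'\|_1$ and put primes on objects built from $f'$. Constants never depend on $f$ or $f'$.

Let $a_f:=R\nabla\Delta^{-1}f$, so that $\operatorname{curl}a_f=f$. This is the convolution of $f$ with an integrable kernel whose only singular part is $R\xi/(2\pi|\xi|^2)$. Since $\mathcal F_M$ is weak-$*$ compact, $\{a_f\mid f\in\mathcal F_M\}$ is compact in $C(\mathbb T;\mathbb R^2)$. The uniform and $L^1$ topologies therefore agree on this set. *Neighbourhoods* in $\mathcal F_M$ refer to this compact topology, while *Lipschitz dependence on $f$* always refers to $\delta$.

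We have
$$
\|a_f-a_{f'}\|_1\le C\delta
\qquad\text{and}\qquad
\int\bigl|(a_f-a_{f'})(\gamma)\cdot\dot\gamma\bigr|\le C\delta\tag{2.1}
$$
for every smooth arc $\gamma$, with the second constant depending only on its length and total curvature. Indeed, the singular part of the kernel contributes the total variation of the angle under which $\gamma$ is seen from a point. By Radon's classical inequality, this is at most $\pi$ plus the total curvature. We also use Stokes' formula: the integral of $a_f$ around a closed path in $\mathbb R^2$ is the integral of $f$ times the winding number.

Define the *cost* of a path by $c_f(\gamma):=|\gamma|-\int_\gamma a_f$. A locally Lipschitz function $\phi$ on an open set is an *$f$-subsolution* if $|a_f+\nabla\phi|\le1$ almost everywhere. By mollification, this is equivalent to
$$
\phi(b')-\phi(b)\le c_f(\gamma)\tag{2.2}
$$
for every path $\gamma$ in that set, where $b$ is its initial and $b'$ its final point. Through $Ry=a_f+\nabla\phi$, the elements of $\mathcal Y(f)$ correspond to the quasi-periodic $f$-subsolutions on $\mathbb R^2$, up to additive constants.

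### 2.2 The saturated set

Until the proof of Theorem 2.7, we fix $f_0\in\mathcal F_M$, and allow constants to depend on it. Every $E\subset\mathbb T$ of finite perimeter satisfies
$$
\operatorname{def}(E):=\operatorname{Per}(E)-\int_Ef_0\ge0.
$$
We call $E$ *tight* if $\operatorname{def}(E)=0$. Tight sets have perimeter at most $M|\mathbb T|$ and form a compact family in $L^1$. They are $(M,r_0)$-perimeter minimisers in the sense of [15], for some $r_0>0$. We use two facts about such sets in the plane [15, Theorems 21.8, 21.14, 26.6 and 28.1]:

- The boundary $\partial E$ is an embedded $C^1$ manifold.
- If $E_i\to E$ in $L^1$ and $\partial E_i\ni\xi_i\to\xi$, then $\xi\in\partial E$, and the outer normals at $\xi_i$ converge to that at $\xi$.

The boundary of a tight set thus consists of finitely many closed curves, which we call *leaves*. We orient them by $e=R\nu$, where $\nu$ is the outer normal. The *saturated set* $\mathcal A$ is the union of all leaves. It is compact.

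Since $\partial E$ is null-homologous, the increments of a quasi-periodic function around its leaves sum to zero. Moreover,
$$
c_f(\partial E)=\int_{\partial E}(a_{f_0}-a_f)\le M|\mathbb T|\,\|a_f-a_{f_0}\|_\infty\qquad\text{for tight }E.\tag{2.3}
$$

**Lemma 2.1.**

(i) *Let $\phi$ be a quasi-periodic $f_0$-subsolution on the lift of a neighbourhood of $\mathcal A$. Then (2.2) is an equality along leaves, and $\phi$ is differentiable on $\tilde{\mathcal A}$ with $a_{f_0}+\nabla\phi=e$. In particular, $e$ and $\nu$ are well-defined continuous fields on $\mathcal A$.*

(ii) *There is a quasi-periodic $f_0$-subsolution $\phi_0$ on $\mathbb R^2$ such that $v_0:=a_{f_0}+\nabla\phi_0$ satisfies $\operatorname{ess\,sup}_S|v_0|<1$ for every compact $S\subset\mathbb T\setminus\mathcal A$.*

(iii) *There are an open $U\supset\mathcal A$ and a smooth $t:U\to\mathbb R/\mathbb Z$ with $\nabla t\cdot e\ge2$ on $\mathcal A$.*

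*Proof.* (i) By (2.3) with $f=f_0$, the nonnegative defects in (2.2) sum to zero along $\partial E$, so they all vanish. Let $\xi_0$ lie on a leaf with tangent $e$. Any limit, as $r\to0$, of
$$
\xi\mapsto r^{-1}\bigl(\phi(\xi_0+r\xi)-\phi(\xi_0)\bigr)+a_{f_0}(\xi_0)\cdot\xi
$$
is 1-Lipschitz and equals $\lambda$ at $\lambda e$ for all $\lambda\in\mathbb R$. Letting $\lambda\to\pm\infty$ shows that the limit is $e\cdot\xi$. This proves differentiability. As a global subsolution exists, $e$ does not depend on the leaf through $\xi_0$. Its continuity follows from the convergence of normals.

(ii) Let $B_r\subset B_{2r}$ be small concentric discs with $\overline{B_{2r}}\cap\mathcal A=\emptyset$. We claim that, for some $\varepsilon\in(0,1)$,
$$
\operatorname{def}(E)\ge\varepsilon\operatorname{Per}(E;B_r)\quad\text{for all }E.\tag{2.4}
$$
Otherwise there are $E_i$ with $\operatorname{def}(E_i)<\operatorname{Per}(E_i;B_r)/i$. Their perimeters are bounded, so a subsequence converges to a tight set, with convergence of the perimeters. Hence $\operatorname{Per}(E_i;B_{2r})\to0$.

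By slicing, for large $i$ there is $r_i\in(r,2r)$ such that the inner and outer traces of $1_{E_i}$ on $\partial B_{r_i}$ equal the same constant. Redefine $1_{E_i}$ as that constant in $B_{r_i}$, and let $F_i$ be the set where it changes. The modified set has nonnegative deficiency, and $\operatorname{Per}(F_i)=\operatorname{Per}(E_i;B_{r_i})\to0$. The isoperimetric inequality gives, for large $i$,
$$
\operatorname{def}(E_i)\ge\operatorname{Per}(F_i)-M|F_i|\ge\tfrac12\operatorname{Per}(E_i;B_r),
$$
a contradiction.

By (2.4) and the coarea formula, $\int f_0\zeta\le\int(1-\varepsilon1_{B_r})|\nabla\zeta|$ for smooth $\zeta$. The Hahn–Banach theorem gives $y\in\mathcal Y(f_0)$ with $|y|\le1-\varepsilon$ on $B_r$. Cover $\mathbb T\setminus\mathcal A$ by countably many such discs, and take a convex combination of the fields with positive weights.

(iii) Choose a smooth field $N_0$ on $\mathbb T$ with $N_0\cdot\nu>0$ on $\mathcal A$. An orbit of $N_0$ can cross the boundary of a tight set only outwards, and hence at most once. A half-orbit contained in $\mathcal A$ would accumulate at a point of some leaf and cross that leaf infinitely often. Thus each $\xi\in\mathcal A$ lies on an orbit segment $\gamma$ whose endpoints are outside $\mathcal A$.

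Let $N_\xi$ be the mollification of the tangent measure of $\gamma$ at a sufficiently small scale. Then $N_\xi\cdot\nu\ge0$ on $\mathcal A$, with strict inequality near $\xi$. The divergence of $N_\xi$ is supported in two closed discs disjoint from $\mathcal A$. Its flux through a closed curve avoiding these discs is an intersection number with $\gamma$, hence an integer. A finite sum $N$ of such fields, with repetitions, satisfies $N\cdot\nu\ge2$ on $\mathcal A$. Outside the discs, $RN$ is curl-free with integer periods, so $RN=\nabla t$. ∎

### 2.3 Fluxes through transversals

The next lemma is the source of the Lipschitz estimate. Let $\Gamma_1,\ldots,\Gamma_J\subset\mathbb T$ be disjoint compact smooth embedded arcs, oriented by a unit tangent $n$. Put $\Omega_i:=\mathbb T\setminus(\Gamma_1\cup\dots\cup\Gamma_i)$ and
$$
\|y\|_{(i)}:=\sup\Bigl\{\int_{\Omega_i}y\cdot\nabla\zeta\ \Big|\ \zeta\in H^1(\Omega_i),\ |\zeta|\le1\Bigr\}.
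$$
Since $\zeta$ may jump across the first $i$ arcs, this seminorm controls the one-sided fluxes through them as well as the divergence.

**Lemma 2.2.** *For each $i$ there is a map $\Pi_i$ of the unit ball of $L^\infty(\mathbb T;\mathbb R^2)$ into itself such that*
$$
\|\Pi_iy-\Pi_iy'\|_{(i)}\le2\|y-y'\|_{(i-1)},
$$
*and $\operatorname{div}(\Pi_iy-n\mu)=\operatorname{div}y$ on $\mathbb T$ for some finite measure $\mu\ge0$ on $\Gamma_i$, depending on $y$.*

*Proof.* Let $Z$ consist of the functions in $H^1(\Omega_i)$ with zero trace on both sides of $\Gamma_i$. Then $Z\subset H^1(\Omega_{i-1})$. The Poincaré inequality holds on $Z$, because $\Omega_i$ is a connected finite union of Lipschitz domains. Let $w_0\in C^\infty(\mathbb T)$ equal the arc length parameter on $\Gamma_i$.

For $H_\varepsilon(p):=\sqrt{\varepsilon^2+|p|^2}+\frac\varepsilon2|p|^2$, let $w_\varepsilon$ minimise
$$
\int H_\varepsilon(\nabla w)-y\cdot\nabla w\quad\text{over }w\in w_0+Z.
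$$
Then $y_\varepsilon:=\nabla H_\varepsilon(\nabla w_\varepsilon)$ satisfies
$$
\int(y_\varepsilon-y)\cdot\nabla\zeta=0\qquad(\zeta\in Z).\tag{2.5}
$$
Comparison with $w_0$ bounds $\varepsilon\|\nabla w_\varepsilon\|_2^2$, so $\varepsilon\nabla w_\varepsilon\to0$ in $L^2$. Define $\Pi_iy$ as the weak $L^2$ limit of $y_{1/j}$ along a fixed free ultrafilter on $\mathbb N$. Then $|\Pi_iy|\le1$.

Suppose $\zeta\in C^\infty(\mathbb T)$ has $n\cdot\nabla\zeta\ge0$ on $\Gamma_i$. There $\zeta=\beta(w_0)$ for a nondecreasing Lipschitz $\beta:\mathbb R\to\mathbb R$. Since $\zeta-\beta(w_\varepsilon)\in Z$ and $\nabla H_\varepsilon(p)\cdot p\ge|p|-\varepsilon$, we get
$$
\int(y_\varepsilon-y)\cdot\nabla\zeta=\int\beta'(w_\varepsilon)(y_\varepsilon-y)\cdot\nabla w_\varepsilon\ge-\varepsilon\|\beta'\|_\infty|\mathbb T|.
$$
Thus $\int(\Pi_iy-y)\cdot\nabla\zeta$ is a positive linear functional of $n\cdot\nabla\zeta|_{\Gamma_i}$. It is represented by the required measure $\mu$.

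For two fields $y,y'$, we have $y_\varepsilon-y'_\varepsilon=A\nabla(w_\varepsilon-w'_\varepsilon)$, where the averaged Hessian $A$ of $H_\varepsilon$ is symmetric, bounded, and uniformly positive definite. Given $\zeta\in H^1(\Omega_i)$ with $|\zeta|\le1$, let $\bar\zeta$ minimise $\int A\nabla\bar\zeta\cdot\nabla\bar\zeta$ over $\zeta+Z$. Truncation shows that $|\bar\zeta|\le1$. As $w_\varepsilon-w'_\varepsilon\in Z$, we have $\int(y_\varepsilon-y'_\varepsilon)\cdot\nabla\bar\zeta=0$. Therefore (2.5) gives
$$
\int(y_\varepsilon-y'_\varepsilon)\cdot\nabla\zeta=\int(y-y')\cdot\nabla(\zeta-\bar\zeta)\le2\|y-y'\|_{(i-1)}.
$$
Passing to the limit finishes the proof. ∎

We now choose the arcs. Assume $\mathcal A\neq\emptyset$, and shrink $U$ so that $0<|\nabla t|\le L$ on it. Cover $\mathcal A$ by finitely many relatively compact *charts* in $U$. Each is a rectangle in smooth orthogonal coordinates $(t,r)$, where $r$ is constant along the gradient lines of $t$. In a chart, $t$ denotes a real-valued branch.

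We fix three parameters, in this order.

1. We take $0<\eta\le1/(40L^2)$ with $5\eta L^2\le c_0$. The constant $c_0>0$ comes from Lemma 2.4 and depends only on $L$ and the charts.
2. We take $\rho>0$ such that each disc $B(\xi_0,10L\rho)$ with $\xi_0\in\mathcal A$ lies in a chart, and $\nabla t$, $e$, and all the $a_f$ oscillate by at most $\eta$ on it.
3. We take $s>0$ with $1/s\in\mathbb N$, sufficiently small in terms of the preceding data and $M$.

A path in $U$ or $\tilde U$ is *forward* if $t$ is nondecreasing along it. It is *short* if it lies in $B(\xi_0,5\rho)$ for some $\xi_0\in\tilde{\mathcal A}$. Closing a short forward path by two coordinate segments gives winding numbers of modulus at most one. Hence Stokes' formula and (2.1) yield
$$
|c_f(\gamma)-c_{f'}(\gamma)|\le C\delta\qquad\text{for short forward }\gamma.\tag{2.6}
$$

Finitely many components of the one-dimensional manifold $\{t\in s\mathbb Z\}\subset U$ meet the closed $6\rho$-neighbourhood of $\mathcal A$. Each of them meets a leaf, because a nearby leaf reaches the same value of $t$ within a chart. Oriented by $n:=R^{-1}\nabla t/|\nabla t|$, they cross tight boundaries only outwards, so none is a closed curve. In each, choose a compact arc $\Gamma_i$ whose relative interior contains all of its points in that neighbourhood. Put $\Gamma:=\bigcup_i\Gamma_i$.

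**Lemma 2.3.** *For each $f\in\mathcal F_M$ there is a continuous quasi-periodic function $\phi_f$ on $\tilde\Gamma$, with slope $p_f$, that satisfies (2.2) for every short forward path with endpoints in $\tilde\Gamma$. On each fixed lifted arc,*
$$
|p_f-p_{f'}|+\sup|\phi_f-\phi_{f'}|+\operatorname{Var}(\phi_f-\phi_{f'})\le C\delta.
$$

*Proof.* Choose any $y\in\mathcal Y(f)$, and let $y^*:=\Pi_J\cdots\Pi_1y$. Lemma 2.2 gives
$$
\|y^*-y^{*\prime}\|_{(J)}\le2^J\delta\qquad\text{and}\qquad\operatorname{div}(y^*-n\mu)=f
$$
for a measure $\mu\ge0$ on $\Gamma$. There is thus a quasi-periodic $\phi^*\in BV_{\rm loc}(\mathbb R^2)$ with
$$
D\phi^*=(Ry^*-a_f)\,d\xi-\frac{\nabla t}{|\nabla t|}\,\mu.
$$
It is an $f$-subsolution off $\tilde\Gamma$, and it jumps *downwards* as $t$ increases across $\tilde\Gamma$. Let $\phi^*_+$ be its trace from the side of larger $t$. Splitting a short forward path at the levels $t\in s\mathbb Z$ shows that $\phi^*_+$ satisfies (2.2).

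Up to sign, $\partial_n\phi_+^*+a_f\cdot n$ is the normal trace of $y^*$ from that side. The Gauss–Green formula, with test functions supported on that side of an arc, gives
$$
\int_{\Gamma_i}\bigl|\partial_n(\phi^*_+-\phi^{*\prime}_+)+(a_f-a_{f'})\cdot n\bigr|\le(2^J+1)\delta.
$$
Fix a lift $\hat\Gamma_i$ of each arc, and let $\varphi_i$ be $\phi^*_+|_{\hat\Gamma_i}$ minus its value at the midpoint. By (2.1), both the variation and the supremum of $\varphi_i-\varphi_i'$ are at most $C\delta$.

It remains to choose the additive constants and the slope. For $(\kappa,p)\in\mathbb R^J\times\mathbb R^2$, set
$$
\phi(b+m):=\varphi_i(b)+\kappa_i+p\cdot m\qquad(b\in\hat\Gamma_i,\ m\in\Lambda).
$$
The required inequalities (2.2) read
$$
\kappa_j-\kappa_i+p\cdot m\le\inf_\gamma\bigl(c_f(\gamma)+\varphi_i(b)-\varphi_j(b'-m)\bigr),
$$
where $\gamma$ runs over the short forward paths from $b\in\hat\Gamma_i$ to $b'\in\hat\Gamma_j+m$. Only finitely many triples $(i,j,m)$ occur, and they do not depend on $f$. The system is feasible, as $\phi_+^*$ shows, and its right-hand side is Lipschitz in $f$ by (2.6).

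For a fixed matrix, the least-norm solution of a finite system of linear inequalities is a Lipschitz function of the feasible right-hand side [21]. We take this solution. ∎

### 2.4 Propagation along the leaves

Define the neighbourhoods
$$
V:=\{\xi\in\mathbb T\mid\operatorname{dist}(\xi,\mathcal A)<\eta s\},
\qquad
\mathcal N:=\{f\in\mathcal F_M\mid M|\mathbb T|\,\|a_f-a_{f_0}\|_\infty<\eta s\}.
$$
Let $f\in\mathcal N$. Split a tight boundary at its intersections with $\Gamma$. The defects of $\phi_f$ in (2.2) on the pieces are nonnegative, and by (2.3) they sum to at most $\eta s$. Therefore
$$
\phi_f(b')-\phi_f(b)\ge c_f(\gamma)-\eta s\tag{2.7}
$$
for every short piece $\gamma$ of a leaf from $b\in\tilde\Gamma$ to $b'\in\tilde\Gamma$.

For $\xi\in\tilde V$, a local branch of $t$, and an integer $j$ with $s<t(\xi)-js<5s$, define
$$
\Phi_j(\xi):=\inf\bigl\{\phi_f(b)+c_f(\gamma)\bigm|\gamma\subset B(\xi,\rho)\text{ is forward from }b\in\{t=js\}\text{ to }\xi\bigr\}.
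$$

**Lemma 2.4.** *Let $f,f'\in\mathcal N$.*

(i) *$\Phi_j$ is locally Lipschitz, and $v_j:=a_f+\nabla\Phi_j$ satisfies $|v_j|=1$ and $v_j\cdot\nabla t\ge c_0$ almost everywhere.*

(ii) *$0\le\Phi_j-\Phi_{j+1}\le10\eta s$ where $3s\le t-js\le4s$.*

(iii) *In each fixed lifted chart, $\|\Phi_j-\Phi_j'\|_\infty+\|v_j-v_j'\|_1\le C\delta$ on the domain of $\Phi_j$.*

*Proof.* Pick $\xi_0\in\tilde{\mathcal A}$ with $|\xi-\xi_0|<\eta s$, and a leaf through $\xi_0$. Let $b_i$ be the point of this leaf on the level $t=is$. Since $\nabla t\cdot e\ge2$, consecutive points $b_i$ are at most $s/2$ apart along the leaf, and $|\xi-b_j|\le4s$. A short straight segment from $b$ to $b'$ is forward if $t(b')-t(b)\ge\eta|b'-b|$.

In Steps 1 and 2 we subtract the constant $a_f(\xi_0)$ from $a_f$, and add the corresponding linear function to all potentials. Short paths then satisfy $(1-\eta)|\gamma|\le c_f(\gamma)\le(1+\eta)|\gamma|$.

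*Step 1: nearly optimal paths have length $O(s)$.* Let $\gamma$, starting at $b$, come within $s$ of the infimum. Comparison with the segment from $b_j$ to $\xi$ gives
$$
\phi_f(b)+(1-\eta)|\gamma|\le\phi_f(b_j)+6s.
$$
Put $\ell:=|b-b_j|\le\min\{|\gamma|+4s,2\rho\}$. Choose $i>j$ so that the leaf from $b_j$ to $b_i$ has length in $[\ell,\ell+s]$. The segment from $b$ to $b_i$ is short and forward. Lemma 2.3 and (2.7) give
$$
(1-\eta)\ell-s\le\phi_f(b_i)-\phi_f(b_j)\le6s-(1-\eta)|\gamma|+(1+\eta)|b_i-b|.
$$

If $\ell>0$, the unit vector $u:=(b_j-b)/\ell$ satisfies $|u\cdot\nabla t(\xi_0)|\le\eta$. Thus $|e(\xi_0)-u|\ge1/L$, and $|e(\xi_0)+u|\le2-\vartheta$ for $\vartheta:=1/(4L^2)$. In every case, $|b_i-b|\le(2-\vartheta+\eta)\ell+s$. It follows that
$$
(1-\eta)|\gamma|\le(1-\vartheta+4\eta)\ell+9s\le(1-\vartheta+4\eta)|\gamma|+13s.
$$
As $\eta\le\vartheta/10$, we obtain $|\gamma|\le Ks$ with $K:=104L^2$.

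For small $s$ there is a closed coordinate rectangle $\mathcal R$ with $B(\xi,2Ks)\subset\mathcal R\subset B(\xi,\rho/2)$. At all points of its domain within $Ks$ of $\xi$, and for all $f\in\mathcal N$, the function $\Phi_j$ is therefore the infimum over forward paths in the same set $\mathcal R$.

*Step 2: proof of (ii).* Every path for $\Phi_j(\xi)$ crosses the level $(j+1)s$. Applying Lemma 2.3 to its initial part gives $\Phi_{j+1}\le\Phi_j$. Using straight segments to and from $\xi$, we also get
$$
\Phi_j(\xi)\le\phi_f(b_j)+(1+\eta)|\xi-b_j|,
\qquad
\phi_f(b_{j+6})\le\Phi_{j+1}(\xi)+(1+\eta)|b_{j+6}-\xi|.
$$
The leaf from $b_j$ to $b_{j+6}$ passes through $\xi_0$ and has length $\ell_1\le3s$. By (2.7),
$$
\Phi_j(\xi)-\Phi_{j+1}(\xi)\le(1+\eta)(\ell_1+2\eta s)-(1-\eta)\ell_1+\eta s\le10\eta s.
$$

*Step 3: proof of (i).* By concatenation in $\mathcal R$, the function $\Phi_j$ locally satisfies (2.2) along forward paths. This bounds its difference quotients in $r$ from both sides, and those in $t$ from above.

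For the lower bound, shift the coordinate so that $js=0$. Let $\gamma=(t(\cdot),r(\cdot))$ be nearly optimal for $\xi$. For $\lambda\in[\frac12,1]$, let $\gamma_\lambda:=(\lambda t(\cdot),r(\cdot))$, with endpoint $\xi_\lambda$. Then $|\gamma_\lambda|\le Cs$ by Step 1. Since the coordinates are orthogonal, differentiation and the Cauchy–Schwarz inequality give
$$
\frac d{d\lambda}|\gamma_\lambda|\ge c\int\frac{\dot t^2}{|\dot\gamma_\lambda|}-Cs|\gamma_\lambda|\ge c\,\frac{t(\xi)^2}{|\gamma_\lambda|}-Cs^2\ge c_1s-Cs^2,
$$
with constants depending only on $L$ and the charts. The deformation from $\gamma_\lambda$ to $\gamma$ sweeps an area of at most $C(1-\lambda)s^2$. For $\lambda$ near $1$, Stokes' formula thus yields
$$
\Phi_j(\xi)-\Phi_j(\xi_\lambda)+\int_{\xi_\lambda}^{\xi}a_f\ge(1-\lambda)\bigl(c_1s-C(1+M)s^2\bigr)\ge\tfrac12(1-\lambda)c_1s,
$$
where the integral is along the coordinate line and $s$ is small. Hence $\Phi_j$ is locally Lipschitz. Since $t(\xi)-t(\xi_\lambda)\le5(1-\lambda)s$, we get $v_j\cdot\nabla t\ge c_0$ for a constant $c_0>0$ depending only on $L$ and the charts.

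At a point $\xi$ of differentiability, $v_j$ is therefore a forward direction, and (2.2) in this direction gives $|v_j|\le1$. Conversely, take a path within $\varepsilon^2$ of the infimum, and let $\xi'$ be its last point at distance $\varepsilon$ from $\xi$. Then
$$
\Phi_j(\xi)-\Phi_j(\xi')+a_f(\xi)\cdot(\xi-\xi')\ge\varepsilon-o(\varepsilon),
$$
so $|v_j|\ge1$.

*Step 4: proof of (iii).* The uniform bound follows from Lemma 2.3 and (2.6). For the $L^1$ bound, take points $\xi_1,\ldots,\xi_I$ of the domain within $Ks$ of $\xi$, on a common level of $t$ and ordered by $r$. For a path starting at $b$, put
$$
G(\gamma):=(\phi_f-\phi_{f'})(b)+(c_f-c_{f'})(\gamma).
$$
Suppose $\gamma_1\le\dots\le\gamma_I$ are ordered graphs $r=r(t)$ in $\mathcal R$, running from the level $js$ to these points. The regions between consecutive graphs are disjoint. Stokes' formula, (2.1) on the two levels, and Lemma 2.3 therefore give
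$$
\sum_i|G(\gamma_{i+1})-G(\gamma_i)|\le C\delta.\tag{2.8}
$$

For $\lambda\in[0,1]$, let $m_i(\lambda)$ be the minimum of $\phi_{f'}(b)+c_{f'}(\gamma)+\lambda G(\gamma)$ over the $\kappa$-Lipschitz graphs in $\mathcal R$ from the level $js$ to $\xi_i$. It is attained by the Arzelà–Ascoli theorem. The function $m_i$ is concave and Lipschitz. Wherever it is differentiable, $m_i'(\lambda)=G(\gamma)$ for every minimiser $\gamma$.

Sorting $I$ minimising graphs pointwise preserves their final points, their Lipschitz bound, and the sum of their objective values. The sorted graphs are therefore minimisers too. By (2.8), $\sum_i|m_{i+1}'-m_i'|\le C\delta$ for almost every $\lambda$.

Any forward path is approximated in cost by Lipschitz graphs with the same endpoints: replace its $t$-coordinate by a convex combination with a linear function of the parameter. Integrating in $\lambda$ and letting $\kappa\to\infty$, we thus obtain
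$$
\sum_i\bigl|(\Phi_j-\Phi_j')(\xi_{i+1})-(\Phi_j-\Phi_j')(\xi_i)\bigr|\le C\delta.
$$
With (2.1), this bounds the $r$-component of $v_j-v_j'$ in $L^1$ on each level. On the arc of unit vectors with $v\cdot\nabla t\ge c_0$, a vector is a Lipschitz function of its $r$-component. Integration in $t$ and a finite covering finish the proof. ∎

The ordering in (ii) lets us pass from one $\Phi_j$ to the next without violating the constraint.

**Corollary 2.5.** *For $f\in\mathcal N$ there is a function $\psi_f$ on $V$ such that $p_f\cdot\xi+\psi_f$ is an $f$-subsolution on $\tilde V$, and*
$$
|p_f-p_{f'}|+\|\psi_f-\psi_{f'}\|_{L^\infty(V)}+\|\nabla\psi_f-\nabla\psi_{f'}\|_{L^1(V)}\le C\delta.
$$

*Proof.* Where $\theta:=t/s-j-3\in[0,1]$, set $\Psi:=(1-\theta)\Phi_j+\theta\Phi_{j+1}$. The pieces match, and the result does not depend on the branch of $t$. It is quasi-periodic with slope $p_f$. We have
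$$
a_f+\nabla\Psi=(1-\theta)v_j+\theta v_{j+1}-\beta\nabla t,\qquad\beta:=(\Phi_j-\Phi_{j+1})/s\in[0,10\eta].
$$
Its squared length is at most $1-2\beta c_0+\beta^2L^2\le1$. Take $\psi_f:=\Psi-p_f\cdot\xi$, and use Lemma 2.4 (iii) and (2.1). ∎

### 2.5 A global selection

Shrink $V$ slightly, so that the functions $\psi_f$ are defined on a neighbourhood of $\overline V$. The map
$$
\mathcal I(f):=(a_f,p_f,\psi_f)\in L^1(\mathbb T;\mathbb R^2)\times\mathbb R^2\times C(\overline V)
$$
is Lipschitz on $\mathcal N$. Its range is bounded, and relatively compact by the Arzelà–Ascoli theorem.

A *Lipschitz selection* on a subset of $\mathcal F_M$ is a map $f\mapsto y_f\in\mathcal Y(f)$ with $\|y_f-y_{f'}\|_1\le C\delta$.

**Lemma 2.6.** *Let $\iota=(a_{f_0},p_*,\psi_*)$ belong to the closure of $\mathcal I(\mathcal N)$. For some $\varepsilon>0$, there is a Lipschitz selection on $\{f\in\mathcal N\mid\|\mathcal I(f)-\iota\|<\varepsilon\}$.*

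*Proof.* With $\phi_0$ and $v_0$ from Lemma 2.1 (ii), put
$$
g_f:=p_*\cdot\xi+\psi_f-\phi_0,\qquad g_*:=p_*\cdot\xi+\psi_*-\phi_0,\qquad b_f:=a_f+p_f-p_*+\nabla\phi_0.
$$
The functions $g_f$ and $g_*$ have a common slope $q$. We have $\operatorname{curl}b_f=f$ on $\mathbb T$ and $|b_f+\nabla g_f|\le1$ on $V$. As $\mathcal I(f)\to\iota$, both $b_f\to v_0$ and $g_f\to g_*$ uniformly.

*Step 1: $g_*(\tilde{\mathcal A})$ is a null set.* The limit $p_*\cdot\xi+\psi_*$ is an $f_0$-subsolution on $\tilde V$. By Lemma 2.1 (i), $g_*$ has zero gradient at every point of $\tilde{\mathcal A}$, and is constant on lifted leaves. Each lifted leaf meets a horizontal or vertical line with rational coordinate. On each of these countably many lines, the critical values of $g_*$ form a null set. This proves the claim. In particular, $g_*$ is constant on each connected component of $\tilde{\mathcal A}$.

*Step 2: we may assume that $q\cdot\Lambda\subset\lambda\mathbb Z$ for some $\lambda>0$.* Suppose not. Then $q\cdot m\ne0$ for all nonzero $m\in\Lambda$, so each component $S$ of $\tilde{\mathcal A}$ is disjoint from its translates $S+m$. In particular, the lifted leaves are Jordan curves, of uniformly bounded length. They have zero $f_0$-cost by Lemma 2.1 (i). The interior $D$ of such a curve thus satisfies $\operatorname{Per}(D)\le M|D|$, whence $|D|\ge4\pi/M^2$.

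If $S$ were unbounded, it would contain infinitely many leaves with pairwise disjoint interiors $D_i$. As $\mathbb T$ has finite area, $D_i$ would meet $D_j+m$ for some $i,j$ and some $m\neq0$. Their boundaries are disjoint, so one boundary lies inside the other. One of the unbounded connected sets $S$ and $S+m$ would then have a point inside a Jordan curve belonging to the other. This contradicts their disjointness.

All components are therefore compact. A compact component of a locally compact Hausdorff space has arbitrarily small compact open neighbourhoods (the Šura-Bura theorem). Small such neighbourhoods in $\tilde{\mathcal A}$ are disjoint from their translates. Hence $\mathcal A$ is a finite disjoint union of compact sets that lift homeomorphically to $\mathbb R^2$.

After shrinking $V$, the projection $\mathbb R^2\to\mathbb T$ thus has a continuous right inverse $\pi$ on $\overline V$. Subtract the locally constant function $q\cdot(\xi-\pi(\xi))$ from $g_f$ and $g_*$. This preserves all the properties above and makes the slope zero.

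*Step 3: compression.* Choose $\chi\in C_c^\infty(V;[0,1])$ equal to one on an open $V'\supset\mathcal A$. By Lemma 2.1 (ii), there is $\kappa>0$ with
$$
|v_0|\le1-\kappa(2+12\|\nabla\chi\|_\infty)\quad\text{outside }V'.
$$
The set $g_*(\tilde{\mathcal A})+\lambda\mathbb Z$ is closed and null. There is thus a smooth $\lambda$-periodic $\theta:\mathbb R\to[0,1]$ that equals one near this set and has arbitrarily small mean $\bar\theta$. Let $\Theta(u):=\int_0^u\theta$, so that $|\Theta(u)-\bar\theta u|\le\bar\theta\lambda$. The function
$$
w_f:=\Theta(g_f)-\bar\theta\,q\cdot\xi
$$
is periodic. Choose first $\bar\theta$ and then $\varepsilon$ so small that $\bar\theta|q|$, $|w_f|$, and $|b_f-v_0|$ are all at most $\kappa$.

After decreasing $\varepsilon$, we have $\theta(g_f)=1$ on a fixed neighbourhood of $\mathcal A$, and $|b_f|\le1$ outside that neighbourhood. By convexity,
$$
|b_f+\bar\theta q+\nabla w_f|=|b_f+\theta(g_f)\nabla g_f|\le1\quad\text{on }V.\tag{2.9}
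$$

*Step 4: truncation.* Let $\Xi$ be the mollification of $(u_1,u_2)\mapsto\max\{-3,\min\{u_1,u_2\}\}$ by an even kernel supported in the unit disc. Its partial derivatives are nonnegative and have sum at most one. The function $\Xi(w_f/\kappa,12\chi-6)$ equals $w_f/\kappa$ where $\chi=1$, and equals $-3$ where $\chi=0$. Extend it by $-3$ outside $V$, and set
$$
Ry_f:=b_f+\bar\theta q+\kappa\nabla\bigl[\Xi(w_f/\kappa,12\chi-6)\bigr].
$$
Then $\operatorname{div}y_f=f$. On $V'$, the field $Ry_f$ is the one in (2.9). Elsewhere it is a convex combination of that field, $b_f+\bar\theta q+12\kappa\nabla\chi$, and $b_f+\bar\theta q$, with only the last occurring outside $V$. The last two have length at most one by the choice of $\kappa$. Hence $y_f\in\mathcal Y(f)$.

The functions $\Theta$, $\Xi$, and $\chi$ are fixed, with bounded first and second derivatives. The Lipschitz estimate therefore follows from Corollary 2.5 and (2.1). ∎

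We can now prove our main result.

**Theorem 2.7.** *For every $M>0$ there are a constant $C=C(M,\mathbb T)$ and a map $\mathsf Y$ on $\mathcal F_M$ such that $\mathsf Y(f)\in\mathcal Y(f)$ and*
$$
\|\mathsf Y(f)-\mathsf Y(f')\|_1\le C\|f-f'\|_1\qquad(f,f'\in\mathcal F_M).
$$
*The map commutes with translations and with reflections in the coordinate axes.*

*Proof.* Call a bounded Lipschitz function $\omega:\mathcal F_M\to[0,\infty)$ a *weight* if there is a Lipschitz selection on $\{\omega>0\}$. We first show that each $f_0$ has a neighbourhood on which a finite sum of weights is at least one.

If $\mathcal A=\emptyset$, then $\|v_0\|_\infty<1$, and $Ry_f:=v_0+a_f-a_{f_0}$ is a Lipschitz selection near $f_0$. We take $\omega(f):=(2-\|a_f-a_{f_0}\|_1/r)_+$ with $r$ small.

Otherwise, for each $\iota$ as in Lemma 2.6, put $\omega_\iota(f):=(2-\|\mathcal I(f)-\iota\|/r_\iota)_+$ on $\mathcal N$, and extend it by zero. For small $r_\iota$, its support is at positive $L^1$ distance from $\mathcal F_M\setminus\mathcal N$, and it is a weight. The points $\iota$ form a compact set, which is covered by finitely many balls $B(\iota,r_\iota)$. Since $\mathcal I(\mathcal N)$ is relatively compact, these balls also contain $\mathcal I(f)$ for all $f$ near $f_0$.

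By compactness of $\mathcal F_M$, there are thus finitely many weights with $\sum_i\omega_i\ge1$ everywhere. Let $y^i_f$ be the corresponding selections. As $|y^i_f|\le1$, each product $\omega_i(f)y^i_f$, extended by zero, is Lipschitz on $\mathcal F_M$. Since $\mathcal Y(f)$ is convex,
$$
\mathsf Y_0(f):=\frac{\sum_i\omega_i(f)\,y^i_f}{\sum_i\omega_i(f)}
$$
is a Lipschitz selection on $\mathcal F_M$.

Finally, translations and coordinate reflections generate a compact group, which acts continuously and isometrically on $L^1$ functions and fields. Define $\mathsf Y(f):=\int g^{-1}\cdot\mathsf Y_0(g\cdot f)\,dg$ with respect to its Haar probability measure. ∎

## 3 Dual prediction and tracking

We now return to (1.1). We first bound the dual prediction error, and then apply the bound to the online method.

### 3.1 Prediction bounds

Let $\Omega$ be $\mathbb T$ or a rectangle. On a rectangle, (1.2) includes the condition of zero normal trace. We use standard properties of total variation denoising [1, 8]. The map $z\mapsto\hat x(z)$ preserves order, constants, and the mean, and is $L^1$-nonexpansive. The set (1.2) of dual solutions is nonempty, and
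$$
\alpha\operatorname{TV}(\hat x)=\langle z-\hat x,\hat x\rangle.\tag{3.1}
$$

**Corollary 3.1.** *Let $\alpha,B>0$. For each $z$ with $\|z\|_\infty\le B$, one can select a dual solution $\hat y(z)$ so that*
$$
\|\hat x(z)-\hat x(z')\|_1+\|\hat y(z)-\hat y(z')\|_1\le C(\alpha,B,\Omega)\,\|z-z'\|_1.
$$
*On $\mathbb T$, the selection commutes with translations.*

*Proof.* On $\mathbb T$, take $\hat y(z):=\alpha\mathsf Y\bigl((\hat x(z)-z)/\alpha\bigr)$ with $M=2B/\alpha$. On a rectangle, reflect (1.2) to the torus of twice the side lengths, and do the same. The selected field is invariant under the reflections. Testing with even extensions shows that its restriction has zero normal trace. ∎

A prediction of the next frame thus determines a prediction of its dual solution with an error of the same order, however the frame has changed. The choice of the dual solution is essential.

**Example 3.2.** On the unit torus, let $\alpha=1$. Take smooth periodic functions $\beta$ and $w$ of $\xi_1$, with $|\beta|\le1$, $w$ nonconstant, and $\beta\,\partial_1w=|\partial_1w|$. For $0<\delta<1$, the data $z=-(1-\delta)\partial_1\beta$ has the primal solution $0$ and the dual solution
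$$
y=\bigl((1-\delta)\beta,\sqrt\delta\bigr).
$$
The data $z'=\delta w-\partial_1\beta$ has the primal solution $\delta w$, and all its dual solutions equal $(\beta,0)$ where $\partial_1w\ne0$. Thus $\|z-z'\|_\infty=O(\delta)$, while $y$ is at $L^1$ distance at least $c\sqrt\delta$ from every dual solution for $z'$.

**Remark 3.3.** If the quadratic term in (1.1) is replaced by a convex differentiable $E_k$, the dual solutions form the set $\alpha\mathcal Y(\nabla E_k(\hat x^k)/\alpha)$. Provided these gradients are uniformly bounded in $L^\infty$, Theorem 2.7 bounds the movement of the dual solution by their $L^1$ variation.

### 3.2 A tracking estimate

Let $\mathbb T$ be the unit torus, and write $S_du:=u(\,\cdot+d)$. For $0<h\le1$, let $D_h$ be the forward-difference gradient with step $h$, acting on $L^2(\mathbb T)$. Then $\|D_h\|\le\sqrt8/h$.

Let the frames $z_k$ and the displacement estimates $d_k\in\mathbb R^2$ be deterministic. We observe $z_k+\epsilon_k$, where the noise $\epsilon_k$ has zero mean given $\epsilon_1,\ldots,\epsilon_{k-1}$, and $\mathbb E\|\epsilon_k\|_2^2\le\varsigma^2$. With intensities constrained to $[0,1]$, and both variables predicted by translation, [9, Algorithm 1] reads
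$$
\begin{aligned}
(\breve x^k,\breve y^k)&:=(S_{d_k}x^{k-1},S_{d_k}y^{k-1}),\\
x^k&:=\operatorname{proj}_{[0,1]}\frac{\breve x^k-\tau D_h^*\breve y^k+\tau(z_k+\epsilon_k)}{1+\tau},\\
y^k&:=\operatorname{proj}_{\{|y|\le\alpha\}}\bigl(\breve y^k+\sigma D_h(2x^k-\breve x^k)\bigr).
\end{aligned}\tag{3.2}
$$
We start from zero. The *motion-compensated variation*
$$
V_N:=\sum_{k=1}^N\|z_k-S_{d_k}z_{k-1}\|_1
$$
accounts for displacement errors, deformations, occlusions, and changes of intensity.

**Theorem 3.4.** *Suppose $0\le z_k\le1$ and $\operatorname{TV}(z_k)\le B$ for all $k\ge0$, and let $\tau=\sigma=h/6$. Then, for a constant $C=C(\alpha,B)$,*
$$
\sum_{k=1}^N\mathbb E\|x^k-\hat x(z_k)\|_2^2\le C\Bigl(\frac{1+V_N}h+N\sqrt h+Nh\varsigma^2\Bigr).
$$

*Proof.* Write $u=(x,y)$, and let $\hat u^k=(\hat x^k,\hat y^k):=(\hat x(z_k),\hat y(z_k))$ be given by Corollary 3.1. Applying that corollary to translates of $z_k$ gives $\|S_d\hat u^k-\hat u^k\|_1\le C|d|$, so $\hat u^k$ is bounded in $BV$. As comparison sequence we take the mollification $\bar u^k$ of $\hat u^k$ at scale $\sqrt h$. Then $\|\nabla^2\bar u^k\|_1\le C/\sqrt h$, and Corollary 3.1 also gives
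$$
\sum_{k=1}^N\|\bar u^k-S_{d_k}\bar u^{k-1}\|_1\le CV_N.\tag{3.3}
$$
By Taylor's formula and the $BV$ bounds on $\hat x^k$ and $\operatorname{div}\hat y^k=\hat x^k-z_k$,
$$
\|\bar x^k-\hat x^k\|_1+\|D_h\bar x^k-\nabla\bar x^k\|_1+\|D_h^*\bar y^k+\operatorname{div}\hat y^k\|_1\le C\sqrt h.
$$

Let $\mathcal L_k(x,y):=\frac12\|x-z_k\|_2^2+\langle D_hx,y\rangle$, and let $J_k$ be the optimal value of (1.1). Using (3.1) and the pointwise bounds on the iterates, we obtain
$$
\mathcal L_k(x^k,\bar y^k)\ge J_k+\tfrac12\|x^k-\hat x^k\|_2^2-C\sqrt h,
\qquad
\mathcal L_k(\bar x^k,y^k)\le J_k+C\sqrt h.\tag{3.4}
$$

The operator
$$
\mathcal M:=\begin{pmatrix}\tau^{-1}&-D_h^*\\-D_h&\tau^{-1}\end{pmatrix}
$$
satisfies $\mathcal M\ge(2\tau)^{-1}\operatorname{Id}$, commutes with translations, and has norm at most $C/h$ on $L^\infty$. Testing the optimality conditions of the two projections in (3.2) with $u^k-\bar u^k$, as in [7, 9], gives
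$$
\begin{aligned}
\mathcal L_k(x^k,\bar y^k)-\mathcal L_k(\bar x^k,y^k)\le{}&\tfrac12\|\breve u^k-\bar u^k\|_{\mathcal M}^2-\tfrac12\|u^k-\bar u^k\|_{\mathcal M}^2\\
&-\tfrac12\|u^k-\breve u^k\|_{\mathcal M}^2+\langle\epsilon_k,x^k-\bar x^k\rangle.
\end{aligned}\tag{3.5}
$$
Since $\mathbb E\langle\epsilon_k,\breve x^k-\bar x^k\rangle=0$, Young's inequality bounds the expectation of the second line by $\tau\varsigma^2$. The prediction error satisfies
$$
\begin{aligned}
\|\breve u^k-\bar u^k\|_{\mathcal M}^2-\|u^{k-1}-\bar u^{k-1}\|_{\mathcal M}^2
&=\bigl\langle\mathcal M(2\breve u^k-\bar u^k-S_{d_k}\bar u^{k-1}),\,S_{d_k}\bar u^{k-1}-\bar u^k\bigr\rangle\\
&\le\frac Ch\,\|\bar u^k-S_{d_k}\bar u^{k-1}\|_1.
\end{aligned}
$$
Sum (3.5), and use (3.3), (3.4), and $\|u^0-\bar u^0\|_{\mathcal M}^2\le C/h$. ∎

The term $\sqrt h$ per frame has the order of the squared finite-difference error bound of Wang and Lucier [20] for a single frame. The term $V_N/h$ cannot be reduced by a different choice of step lengths.

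**Proposition 3.5.** *Let $h\le1/16$, $d_k=0$, $\epsilon_k=0$, and let $\tau,\sigma>0$ be arbitrary. For all integers $b\ge1$ and $N\ge b/(8h)$, there are frames with $0\le z_k\le1$, $\operatorname{TV}(z_k)=2$, and $V_N\le b$, for which (3.2) satisfies*
$$
\sum_{k=1}^N\|x^k-\hat x(z_k)\|_2^2\ge c(\alpha)\,\frac bh,\qquad c(\alpha)>0.
$$

*Proof.* Consider the two images $1_{\{0<\xi_1<l\}}$ with $l\in\{\frac12,\frac34\}$. On the strip $0<\xi_1<\frac14$, their solutions equal $\max\{l,1-2\alpha/l\}$. These two values differ by a constant depending only on $\alpha$. The images themselves differ only at distance at least $\frac14$ from the strip.

One iteration of (3.2) propagates information by at most $2h$. During a block of $\lfloor1/(8h)\rfloor$ identical frames, the iterates on the strip therefore do not depend on which image the block shows. For one of the two choices, the error over the block is at least $c(\alpha)/h$. Make this choice in $b$ consecutive blocks, take $z_0=z_1$, and keep the frames constant afterwards. ∎

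### Conclusions

For bounded planar images, the dual variable of total variation denoising is, up to a constant, as predictable in $L^1$ as the data, provided that the dual solution is suitably selected. The online method does not need to compute this selection, which serves only as a comparison sequence. Our constant comes from a compactness argument, and we do not know how it grows with $M$. The proof uses stream functions and the ordering of planar paths, so the corresponding question for three-dimensional images remains open.
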